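# Randomized equivalence testing and minimization of observable operator models in nearly matrix multiplication time

Claude

*Autonomous unpublished manuscript*

## Abstract

Observable operator models (OOMs) are a linear-algebraic generalization of hidden Markov models. Their central theorem states that two minimal-dimensional OOMs describe the same process exactly when a suitable change of basis transforms one into the other. For dimension $m$ and $n$ outcomes, the established ways of applying this criterion take $O(nm^3)$ arithmetic operations. This article gives an equivalence criterion which needs no minimality and uses only $O(\log^2m)$ matrix products. It yields a randomized test with one-sided error and cost $O((m^\omega+nm^2)\log^2m)$, where $\omega>2$ is any admissible exponent of matrix multiplication, such as $2.38$. A second randomized algorithm never errs and has expected cost $nm^\omega(\log m)^{O(1)}$. It finds minimal-dimensional models, together with either the change of basis or a shortest sequence on which the processes differ. Both bounds refer to exact arithmetic.

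## 1 Introduction

Different hidden Markov models (HMMs) can generate the same stochastic process, and recognizing when they do is one of the oldest problems about them (Gilbert, 1959). An algebraic solution was given by Ito, Amari, and Kobayashi (1992). Jaeger (2000) put the answer into a simple form for the larger class of *observable operator models* (OOMs): reduce both models to minimal dimension, and then look for a linear bijection between them.

The cost of this task has been studied mainly in automata theory. Let the models have dimension at most $m$, over $n$ outcomes. It suffices to compare sequences of length less than $2m$ (Paz, 1971). This can be done in $O(nm^4)$ operations (Tzeng, 1992; Faigle & Schönhuth, 2011). The reduction method of Schützenberger (1961) gives $O(nm^3)$, for equivalence as well as minimization (Cortes, Mohri, & Rastogi, 2007; Kiefer, 2020). Kiefer, Murawski, Ouaknine, Wachter, and Worrell (2011) obtained a randomized test by applying $O(m)$ independent random combinations of the operators to the initial vector. It is faster on sparse models, but again takes $O(nm^3)$ operations on dense ones. I know of no earlier bound with an exponent below 3, even for two outcomes and with randomization allowed.

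Fast matrix multiplication does not help these methods directly. In the worst case they perform on the order of $m$ matrix-vector products, each depending on its predecessor. For a single operator, repeated squaring removes this obstacle (Keller-Gehrig, 1985), and that idea extends to commuting operators (Neiger & Schost, 2020). Observable operators do not commute in general, and squaring a list of them squares the length of the list.

I show that a logarithmic number of random products per squaring is enough. Equivalence can then be tested, with one-sided error, in $O((m^\omega+nm^2)\log^2m)$ operations. Here $\omega$ is an exponent of matrix multiplication and $nm^2$ is the size of the input. All objects in Jaeger's theorem can be constructed, without error, in an expected $nm^\omega(\log m)^{O(1)}$ operations.

The main tool comes from polynomial identity testing. It is *rank concentration*, introduced by Agrawal, Saha, and Saxena (2013), in the generic form of Forbes, Saptharishi, and Shpilka (2014). Merging matrix products recursively while preserving their span is an idea of Forbes and Shpilka (2013). The contribution made here is to use concentration to shorten *all* products of the operators simultaneously. A few matrices, computed once, can then serve at every position of a long sequence.

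The remaining sections explain (2) how equivalence is expressed through spaces of operators, and what the main theorem says, (3) how long products are shortened, (4) how this gives an equivalence test, (5) how the states reachable within each given time are computed, and (6) how minimal models, the change of basis, distinguishing sequences and characteristic events are obtained. Section 7 concludes. Three technical proofs are placed in appendices.

## 2 From OOMs to operator spaces

Let $\mathcal O$ be a set of $n$ outcomes, and let $\mathbf 1$ be the row vector of ones. For a sequence $\bar a=a_1\dots a_k$, write $\tau_{\bar a}=\tau_{a_k}\cdots\tau_{a_1}$. The empty sequence is $\varepsilon$.

**Definition 1** (Jaeger, 2000) *An $m$-dimensional OOM $\mathcal A=(\mathbb R^m,(\tau_a)_{a\in\mathcal O},w_0)$ consists of $m\times m$ matrices $\tau_a$ and a vector $w_0$ with $\mathbf 1w_0=1$ and $\mathbf 1\sum_a\tau_a=\mathbf 1$, such that all numbers $P[\bar a]=\mathbf 1\tau_{\bar a}w_0$ are nonnegative.*

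Two OOMs are *equivalent* if they give the same probabilities $P[\bar a]$. The least dimension of an OOM of a process is the *dimension of the process*. Jaeger's equivalence theorem, his proposition 5, says that minimal-dimensional OOMs with data $\tau_a,w_0$ and $\tau'_a,w'_0$ are equivalent if and only if some linear bijection $\varrho$ satisfies

$$\varrho w_0=w'_0,\qquad \varrho\tau_a=\tau'_a\varrho\quad(a\in\mathcal O),\qquad \mathbf 1\varrho=\mathbf 1. \tag{1}$$

For a process of dimension $\ell$, the classes of a partition $\mathcal O^k=A_1\cup\dots\cup A_\ell$ are *characteristic events* of length $k$ if the matrix $(P[A_i\mid\bar b_j])$ is nonsingular for some sequences $\bar b_1,\dots,\bar b_\ell$.

An *operation* will mean an exact arithmetic operation, a test for zero, or the drawing of a random integer from a range of size polynomial in $m$. Fix $\omega\in(2,3]$ such that $r\times r$ matrices can be multiplied in $O(r^\omega)$ operations. One may take $\omega=2.38$ (Coppersmith & Winograd, 1990). I use two standard facts.

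- An $r\times r$ matrix can be inverted in $O(r^\omega)$ operations. From a list of $M\ge r$ vectors in $\mathbb R^r$, those which are independent of their predecessors can be selected in $O(Mr^{\omega-1})$ operations (Bunch & Hopcroft, 1974; Ibarra, Moran, & Hui, 1982; Keller-Gehrig, 1985). I call this *greedy selection*.
- A nonzero polynomial of degree at most $D$ vanishes with probability at most $D/K$ when its arguments are independent and uniform in $\{1,\dots,K\}$ (Schwartz, 1980; Zippel, 1979).

**Theorem 1** *Let $\mathcal A,\mathcal B$ be OOMs of dimension at most $m$, where $m\ge2$, over the same $n$ outcomes. They need not be minimal-dimensional or stationary.*

1. *A randomized test using $O((m^\omega+nm^2)\log^2m)$ operations always accepts if $\mathcal A$ and $\mathcal B$ are equivalent, and otherwise rejects with probability at least $3/4$.*
2. *A randomized algorithm which never errs computes the following, in an expected number of $O((n+\log^3m)\,m^\omega\log^3m)$ operations:*
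   - *(a) minimal-dimensional OOMs $\mathcal A',\mathcal B'$ equivalent to $\mathcal A,\mathcal B$, respectively;*
   - *(b) a map $\varrho$ between $\mathcal A'$ and $\mathcal B'$ satisfying (1) if the models are equivalent, and otherwise a shortest sequence to which they assign different probabilities;*
   - *(c) for each of the two processes whose dimension is at least 2, characteristic events of the least possible length, specified by at most $m$ prefixes, with corresponding sequences $\bar b_j$.*

To compare two OOMs, one runs them side by side. Let $r$ be the sum of their dimensions, and put

$$\sigma_a=\begin{pmatrix}\tau_a&0\\0&\tau'_a\end{pmatrix},\qquad v=\begin{pmatrix}w_0\\w'_0\end{pmatrix},\qquad u=(\mathbf 1,-\mathbf 1). \tag{2}$$

Then $u\sigma_{\bar a}v$ is the difference between the two probabilities of $\bar a$. The constructions below apply to arbitrary $r\times r$ matrices $\sigma_a$ with $r\ge2$.

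An *operator space* is a linear subspace of $\mathbb R^{r\times r}$. The product $YZ$ of two such spaces is the span of all $yz$ with $y\in Y$ and $z\in Z$. This product is associative and distributes over sums of spaces. Put

$$V=\operatorname{span}(\{\mathbf{id}\}\cup\{\sigma_a:a\in\mathcal O\}),\qquad R_d=V^dv,$$

where $V^0=\mathbb R\,\mathbf{id}$. Thus $R_d$ is spanned by the vectors $\sigma_{\bar a}v$ with $|\bar a|\le d$. These spaces increase strictly until they become constant, so $R_{r-1}$ contains them all. In particular,

$$\mathcal A\text{ and }\mathcal B\text{ are equivalent}\quad\Longleftrightarrow\quad uV^{r-1}v=\{0\}. \tag{3}$$

Throughout the article,

$$s=\lfloor\log_2(r^2)\rfloor,\qquad h=\lceil\log_2r\rceil,\qquad K=256r^3.$$

## 3 From long products to short products

One might try to test (3) by repeatedly squaring a single random element $y\in V$. A small example shows why this fails. Consider the processes which cycle through $abcabc\dots$ and $acbacb\dots$, each with a uniformly chosen initial phase. They give $ab$ the probabilities $1/3$ and $0$. However, each is the time reversal of the other, and in the expansion of $y^d$ a sequence and its reversal have the same coefficient. Hence $uy^dv=0$ for all $y\in V$ and all $d$.

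Different positions in a product therefore need different random elements. The following known result describes what such a choice captures. A statement holds for *generic* arguments if it holds outside the zero set of some nonzero polynomial.

**Proposition 1** (Rank concentration; cf. Forbes et al., 2014) *Let $Y_1,\dots,Y_D$ be operator spaces. For generic $(y_1,\dots,y_D)\in Y_1\times\dots\times Y_D$, the space $Y_1\cdots Y_D$ is spanned by the products $z_1\cdots z_D$ with $z_i\in Y_i$ in which $z_i\ne y_i$ for at most $s$ indices $i$.*

For completeness, appendix A contains a proof. Since most consecutive blocks of $y_1\cdots y_D$ remain untouched, they can be multiplied out in advance.

**Proposition 2** *Let $Z$ be an operator space containing $\mathbf{id}$. For generic $y_1,\dots,y_{12s}\in Z$, the space*

$$Z'=Z+\operatorname{span}\{y_{4i-3}\,y_{4i-2}\,y_{4i-1}\,y_{4i}:1\le i\le3s\}$$

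*satisfies $Z^{12s}\subseteq(Z')^{6s}$.*

*Proof.* Take one of the spanning products of $Z^{12s}$ provided by proposition 1, and divide it into $3s$ blocks of four factors. A block which agrees with the $y_i$ is a single element of $Z'$. At most $s$ blocks do not agree, and each of these is a product of four elements of $Z'$. Altogether there are at most $3s+3s$ factors from $Z'$. Pad the product with identities. $\square$

Adjoining $3s$ matrices thus halves the length of products. The conclusion is an inclusion of spaces, so the step can be iterated.

## 4 Equivalence of OOMs

The test for the system (2) runs as follows. Each linear combination uses fresh coefficients, independent and uniform in $\{1,\dots,K\}$.

**Step 1** Start with the list consisting of $\mathbf{id}$ and the $\sigma_a$.

**Step 2** Repeat $h$ times: form $12s$ linear combinations $y_1,\dots,y_{12s}$ of the current list, and append the $3s$ products $y_{4i-3}y_{4i-2}y_{4i-1}y_{4i}$.

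**Step 3** Form $6s$ linear combinations $z_1,\dots,z_{6s}$ of the final list. Accept if and only if $F=uz_1\cdots z_{6s}v$ is zero.

If the coefficients are regarded as indeterminates, $F$ is a polynomial, and it characterizes equivalence.

**Proposition 3** *Two OOMs are equivalent if and only if $F$ is the zero polynomial. The degree of $F$ is at most $32sr^2$.*

*Proof.* Every matrix that occurs is a linear combination of products $\sigma_{\bar a}$. So $F$ vanishes for equivalent OOMs.

Conversely, let $L_j$ be the span of the list after $j$ rounds of step 2. Choose real coefficients, round by round, so that the conclusion of proposition 2 holds. Then $L_0=V$ and $L_j^{12s}\subseteq L_{j+1}^{6s}$, and induction gives

$$V^{6s\cdot2^j}\subseteq L_j^{6s}.$$

In particular, $V^{r-1}\subseteq L_h^{6s}$. If the OOMs are inequivalent, (3) shows that $uz_1\cdots z_{6s}v\ne0$ for some $z_i\in L_h$. Hence $F$ takes a nonzero value.

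The entries of the list after round $j$ have degree at most $\delta_j$, where $\delta_0=0$ and $\delta_{j+1}=4(\delta_j+1)$. Thus $\delta_h+1\le\frac43\,4^h$, and $\deg F\le6s(\delta_h+1)\le32sr^2$. $\square$

*Proof of theorem 1(1).* Since $s\le2r$, inequivalent OOMs are accepted with probability at most $32sr^2/K\le1/4$. Step 2 uses $9sh$ matrix products, and step 3 needs only matrix-vector products. There are $O(sh)$ linear combinations, each of at most $n+1+3sh$ matrices. The total cost is

$$O\big(r^\omega\log^2r+(n+\log^2r)\,r^2\log^2r\big).$$

This is the stated bound, because $r\le2m$ and $\omega>2$. $\square$

For an HMM with transition matrix $M$ and diagonal observation matrices $O_a$, one has $\tau_a=M^\top O_a$. A linear combination of the $\tau_a$ then costs $O(m^2+nm)$. Two HMMs can therefore be compared in $O((m^\omega+nm)\log^2m)$ operations.

The test does not depend on arithmetic with very long numbers.

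**Proposition 4** *Suppose that all entries of the two OOMs are fractions whose numerators and denominators have at most $b$ bits. Then equivalence can be tested, with one-sided error at most $1/2$, in $(m^\omega+nm^2b)(\log(nmb))^{O(1)}$ bit operations.*

*Proof.* Fix the random coefficients, and let $\Delta$ be the product of all denominators. The value $F$ is an integer polynomial of degree $D=O(s4^h)$ in the input entries, so $\Delta^DF$ is an integer. Each round of step 2 at most quadruples the logarithm of the largest operator norm in the list and adds $O(\log(nm))$ to it. Hence $\Delta^DF$ has $(nmb)^{O(1)}$ bits.

If $F\ne0$, a random prime with a sufficiently large multiple of $\log(nmb)$ bits divides neither $\Delta$ nor $\Delta^DF$, with probability at least $7/8$. Such a prime can be sampled in polylogarithmic time with failure probability at most $1/8$. Accept if the sampling fails or the prime divides a denominator. Otherwise, run the test modulo the prime. $\square$

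## 5 From operator spaces to state spaces

The test of Section 4 mixes sequences of different lengths. To find shortest sequences, we need each of the spaces $R_d$, and hence a form of squaring which keeps track of length. Put

$$q=2sh,\qquad t=h\big(1+s(h+1)\big).$$

A *tower* is a sequence of operator spaces $Z_0=V,Z_1,\dots,Z_h$ in which each $Z_{e+1}$ is spanned by $q$ matrices of the form $yy'$ with $y,y'\in Z_e$. Clearly $Z_e\subseteq V^{2^e}$.

For a *pattern* $\pi=(e_1,\dots,e_p)$, put $Z_\pi=Z_{e_1}\cdots Z_{e_p}$. The pattern has *length* $p$ and *weight* $\sum_i2^{e_i}$.

**Proposition 5** *There is a tower such that, for every $1\le d<2^h$, the space $V^d$ is the sum of the spaces $Z_\pi$ over all patterns of weight $d$ and length at most $t$.*

The proof is in appendix B. For a single matrix, the counterpart of this statement is the binary expansion of an exponent. Here $O(\log^2r)$ matrices take the place of each repeated square, and $O(\log^3r)$ factors suffice.

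Let $v\ne0$. An *adapted basis* is a basis of $R_{r-1}$ whose vectors carry nonnegative integer weights, such that the vectors of weight at most $d$ span $R_d$ for every $d$. It can be found as follows.

**Step 1** Build a random tower. Each of the $q$ generators of $Z_{e+1}$ is a product of two linear combinations of the generators of $Z_e$, with fresh uniform coefficients from $\{1,\dots,K\}$. The generators of $Z_0$ are $\mathbf{id}$, with weight 0, and the $\sigma_a$, with weight 1. For $e\ge1$, the generators of $Z_e$ have weight $2^e$.

**Step 2** Start with the vector $v$, of weight 0. Repeat $t$ times: apply every generator to every current vector, adding their weights; discard results of weight at least $r$; sort the rest by increasing weight; and keep the vectors chosen by greedy selection.

**Step 3** For each kept vector $x$, of weight $d$, and each outcome $a$, check that $\sigma_ax$ lies in the span of the kept vectors of weight at most $d+1$. If a check fails, start again.

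**Proposition 6** *This procedure returns an adapted basis after an expected number of $O((n+\log^3r)\,r^\omega\log^3r)$ operations. With $O(nr^\omega)$ further operations, one obtains sequences $\bar b_j$ such that, for every $d$, the vectors $\sigma_{\bar b_j}v$ with $|\bar b_j|\le d$ form a basis of $R_d$. One also obtains the class of each $\sigma_{\bar b_j}v$ in $R_d/R_{d-1}$, where $d=|\bar b_j|$ and $R_{-1}=\{0\}$.*

The proof is in appendix C. The vectors $\sigma_{\bar b_j}v$ themselves are never computed. Computing them one after another would bring back the cubic cost.

## 6 Minimal-dimensional OOMs

This section proves theorem 1(2). It uses proposition 6 a bounded number of times, in dimensions at most $2m$, together with $O(nm^\omega)$ additional operations. Systems of dimension 1 need no reduction.

**(a) Minimization.** We carry out the two reductions of Schützenberger (1961). First compute a basis of the span of all $\tau_{\bar a}w_0$, and restrict the operators and the functional $\mathbf 1$ to this invariant space. Call the resulting data $\hat\tau_a,\hat w_0,\hat u$.

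Next apply proposition 6 to the transposed operators, starting from $\hat u^\top$. This gives a matrix $Q$ whose rows form a basis of the span of all $\hat u\hat\tau_{\bar a}$. With a right inverse $Q^-$, put

$$\tilde\tau_a=Q\hat\tau_aQ^-,\qquad \tilde w_0=Q\hat w_0,\qquad \tilde u=\hat uQ^-.$$

Then $\tilde\tau_aQ=Q\hat\tau_a$ and $\tilde uQ=\hat u$. So all probabilities are preserved, and $\tilde u\sum_a\tilde\tau_a=\tilde u$. Since $\tilde u\tilde w_0=1$, a change of basis turns $\tilde u$ into $\mathbf 1$. The result is an OOM $\mathcal A'$.

By construction, $\mathcal A'$ is *reachable*, meaning that its vectors $\tau_{\bar b}w_0$ span the state space. It is also *observable*, meaning that its functionals $\mathbf 1\tau_{\bar a}$ span the dual space. Its dimension therefore equals the rank of the infinite matrix $(P[\bar b\bar a])$. Every OOM of the process factors this matrix through its state space, so $\mathcal A'$ is minimal-dimensional. Construct $\mathcal B'$ in the same way.

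**(b) The map $\varrho$, or a distinguishing sequence.** Apply proposition 6 to the system (2) formed from $\mathcal A'$ and $\mathcal B'$, and evaluate $u$ on the adapted basis.

Suppose that $u$ vanishes on $R=R_{r-1}$. As $R$ is invariant, every $(x,x')\in R$ satisfies $\mathbf 1\tau_{\bar a}x=\mathbf 1\tau'_{\bar a}x'$ for all $\bar a$. By observability, $x=0$ if and only if $x'=0$. By reachability, $R$ projects onto both state spaces. Thus $R$ is the graph of a linear bijection $\varrho$. The three conditions in (1) say that $v\in R$, that $R$ is invariant, and that $u$ vanishes on $R$. If $X$ and $X'$ are the upper and lower blocks of the basis matrix of $R$, then $\varrho=X'X^{-1}$.

Otherwise, let $d$ be the least index such that $u$ does not vanish on $R_d$. All sequences shorter than $d$ have equal probabilities in the two models. Moreover, $u$ induces a nonzero functional on $R_d/R_{d-1}$. Evaluate it on the classes supplied by proposition 6. One value is nonzero, and the corresponding $\bar b_j$ is a shortest distinguishing sequence.

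**(c) Characteristic events.** Let $\mathcal A'$ have dimension $\ell\ge2$. Proposition 6 gives sequences $\bar b_1,\dots,\bar b_\ell$ whose vectors $\tau_{\bar b_j}w_0$ form a basis. Each has positive probability. Otherwise all its continuations would have probability zero, and observability would force its vector to vanish.

Apply proposition 6 also to the transposed system, starting from $\mathbf 1^\top$, and reverse the resulting sequences. This gives $\bar a_1=\varepsilon,\bar a_2,\dots,\bar a_\ell$ whose functionals $\mathbf 1\tau_{\bar a_i}$ form a basis. Their maximal length $k$ is the least number for which the functionals of sequences of length at most $k$ span the dual space.

Following the idea of Jaeger (2000, appendix E), let $A_i$ consist of the sequences in $\mathcal O^k$ whose longest prefix in this list is $\bar a_i$. These sets partition $\mathcal O^k$. Write $\tau_{A_i}=\sum_{\bar a\in A_i}\tau_{\bar a}$. From $\mathbf 1\sum_a\tau_a=\mathbf 1$ we get

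$$\mathbf 1\tau_{\bar a_i}=\sum_{j:\ \bar a_i\text{ is a prefix of }\bar a_j}\mathbf 1\tau_{A_j}.$$

Hence the $\mathbf 1\tau_{A_j}$ form a basis too. In particular, all $A_j$ are nonempty, and $(P[A_i\mid\bar b_j])$ is nonsingular. Characteristic events of a smaller length would give $\ell$ independent combinations of the functionals of shorter sequences, contradicting the minimality of $k$. This completes the proof of theorem 1. $\square$

Any improvement of the exponent for minimization would carry over to a basic problem of linear algebra.

**Proposition 7** *Computing the rank of a real $m\times m$ matrix reduces, in $O(m^2)$ operations, to computing the process dimension of an OOM with three outcomes, dimension $3(m+1)$, and nonnegative entries.*

*Proof.* Given $B$, border it by a zero row and a zero column, and add $1+\sum_{i,j}B_{ij}^2$ to every entry. The result is positive, and a Schur complement shows that its rank is $1+\operatorname{rank}B$. Normalize its columns to obtain a column-stochastic matrix $G$ of order $p=m+1$.

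Take states $x_i,y_i,z_i$ for $1\le i\le p$, and start in $x_1$. The transitions are as follows.

- For $i<p$, state $x_i$ either emits $a$ and moves to $x_{i+1}$, or emits $b$ and moves to $y_i$, with equal probabilities. State $x_p$ always emits $b$ and moves to $y_p$.
- State $y_i$ emits $c$ and moves to $z_j$ with probability $G_{ji}$.
- For $j>1$, state $z_j$ emits $a$ and moves to $z_{j-1}$. State $z_1$ emits $b$ forever.

The sequences $a^{i-1}$, $a^{i-1}b$ and $bca^{i-1}$ show that this OOM is reachable. So the process dimension is the dimension of the span of the output laws of the $3p$ states. The three groups of laws have disjoint supports: an $x$-state emits $c$ after the first step, a $y$-state emits it at the first step, and a $z$-state never emits it.

The laws of the $x_i$ are independent, since their longest possible initial runs of $a$ differ. Those of the $z_j$ are distinct point masses. Those of the $y_i$ span a space of dimension $\operatorname{rank}G$. The process dimension is therefore $2p+1+\operatorname{rank}B$. $\square$

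## 7 Conclusion

The algorithms in this article rest on one observation: a few random products of observable operators are enough to halve the length of all their long products. Repeated squaring thereby becomes available for noncommuting operators. Jaeger's equivalence theorem can then be applied, and its change of basis computed, at nearly the cost of one matrix multiplication per outcome.

The equivalence test and the two reductions never use positivity, and their proofs need only an infinite field. They therefore also apply to weighted automata over any infinite field, with $K$ distinct field elements in place of $1,\dots,K$.

Some limitations remain. Both algorithms are randomized, and I do not know a deterministic algorithm with an exponent below 3. No claim is made about rounding errors, and a bound on bit operations has been proved only for the equivalence test. Finally, the characteristic events of Section 6 are computed from a given model. Choosing them from sampled data is a separate, statistical problem.

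## A Proof of proposition 1

Choose a basis in each $Y_i$, and let $x=(x_1,\dots,x_N)$ collect the coordinates of all the $y_i$. The product $\Phi(x)=y_1\cdots y_D$ is a polynomial of degree at most one in each $x_j$. Its values span $E=Y_1\cdots Y_D$.

For $I\subseteq\{1,\dots,N\}$, let $\partial_I\Phi$ be the derivative with respect to the variables in $I$. Order these sets by the numbers $\sum_{j\in I}2^j$. Call $I$ *essential* if $\partial_I\Phi$ is not a linear combination of the $\partial_J\Phi$ with $J<I$, over the field $\mathbb R(x)$.

Suppose that $\partial_I\Phi=\sum_{J<I}c_J\,\partial_J\Phi$, and let $j\notin I$. Differentiation gives

$$\partial_{I\cup\{j\}}\Phi=\sum_{J<I}(\partial_jc_J)\,\partial_J\Phi+\sum_{J<I,\ j\notin J}c_J\,\partial_{J\cup\{j\}}\Phi.$$

All index sets on the right precede $I\cup\{j\}$. Hence supersets of inessential sets are inessential, and subsets of essential sets are essential. The essential derivatives are independent, so there are at most $r^2<2^{s+1}$ of them. An essential set therefore has at most $s$ elements.

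All derivatives lie in $\mathbb R(x)\otimes E$. They span this space, by Taylor's formula

$$\Phi(\xi)=\sum_I\partial_I\Phi(x)\prod_{j\in I}(\xi_j-x_j)\qquad(\xi\in\mathbb R^N).$$

So the essential derivatives form a basis, and their determinant with respect to a fixed basis of $E$ is a nonzero polynomial. Wherever it does not vanish, their values span $E$. Each such value is either zero or the product $y_1\cdots y_D$ with $|I|\le s$ factors replaced by basis matrices. $\square$

## B Proof of proposition 5

We first show that a small supply of products can replace almost all pairs in a long expression.

**Claim.** *Let $Z$ be an operator space and $j\ge0$. Consider a finite family of expressions*

$$C_0\,[Z^2]\,C_1\,[Z^2]\cdots[Z^2]\,C_D,\qquad D\le s2^j,$$

*where the $C_i$ are arbitrary operator spaces and the brackets mark certain factors. There are $2sj$ matrices $p_i$, each a product of two elements of $Z$, with the following property. Every expression in the family is a sum of expressions obtained from it by retaining at most $s$ marked factors and replacing each of the others by one of the lines $\mathbb Rp_i$.*

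We use induction on $j$. The case $j=0$ is trivial. For $j\ge1$, cut each expression into at most $2^{j-1}$ consecutive segments, with at most $2s$ marked factors in each.

Apply proposition 1 to one segment, counting each $Z^2$ as two factors. Denote the arguments in its $i$-th marked pair by $y_i,y'_i$. The exceptional polynomial may also involve arguments from the unmarked spaces. For generic $y_1,y'_1,\dots,y_{2s},y'_{2s}\in Z$ it remains a nonzero polynomial in those other arguments, so they can be chosen to make it nonzero.

The segment is then spanned by products in which all but at most $s$ marked pairs equal their prescribed values $(y_i,y'_i)$. Hence it is contained in the sum of the expressions obtained by retaining at most $s$ marked factors and replacing the others by their lines $\mathbb Ry_iy'_i$. The reverse inclusion is clear, so this is an equality of spaces.

The whole family has only finitely many segments. One choice of the $2s$ pairs therefore works for all of them. Multiply the equalities for the segments and expand. Each original expression becomes a finite sum of expressions with at most $s2^{j-1}$ marked factors. Absorb the inserted lines into the unmarked spaces, and apply the induction hypothesis to this new finite family. This proves the claim.

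We now construct the tower by induction on $e$, maintaining the following assertion. For every $1\le d<2^h$, the space $V^d$ is a sum of spaces $Z_\pi$ whose patterns have weight $d$ and satisfy:

1. all entries are at most $e$;
2. the entries equal to $e$ form at most $1+se$ maximal consecutive runs;
3. each value $i<e$ occurs at most $1+s(i+2)$ times.

For $e=0$, take the pattern consisting of $d$ zeros.

Suppose that the assertion holds for some $e<h$. In each pattern, pair off the entries in every run of $e$'s from left to right. At most one entry remains, at the right end of each run. Mark the factors $Z_e^2$ corresponding to the pairs. There are finitely many patterns, each with fewer than $2^h$ marks. Apply the claim with $Z=Z_e$ and $j=h$, and let $Z_{e+1}$ be the span of the resulting $q$ products.

Enlarge each inserted line to $Z_{e+1}$. The sums still equal $V^d$, because $Z_{e+1}\subseteq Z_e^2$. In terms of patterns, all but at most $s$ pairs $(e,e)$ have been replaced by an entry $e+1$, which preserves the weight.

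Each retained pair creates at most one additional run. So the entries $e+1$ form at most $1+se+s$ runs. The remaining entries $e$ consist of at most $1+se$ unpaired ones and at most $2s$ in retained pairs. The numbers of smaller entries are unchanged. This is the assertion for $e+1$.

At stage $h$, no entry can equal $h$, since $d<2^h$. Each pattern therefore has length at most

$$\sum_{i=0}^{h-1}\big(1+s(i+2)\big)\le t.$$

Finally, every pattern of weight $d$ gives a subspace of $V^d$, so including the remaining patterns of length at most $t$ does not change the sum. $\square$

## C Proof of proposition 6

Let $N_{j,d}$ be the span of all vectors $g_j\cdots g_1v$, where the $g_i$ are generators of total weight at most $d$. Put $N_{j,d}=\{0\}$ for $d<0$. For every choice of coefficients,

$$N_{j,d}\subseteq R_d,\qquad N_{j+1,d}=\sum_g g\,N_{j,\,d-\operatorname{weight}(g)}.$$

Greedy selection retains a basis of every initial segment of a list. By induction, after $j$ rounds the kept vectors of weight at most $d$ form a basis of $N_{j,d}$, for every $d<r$.

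*Correctness.* If the checks in step 3 succeed, induction on $d$ shows that the kept vectors of weight at most $d$ span a space containing $R_d$. They therefore form an adapted basis. Conversely, every adapted basis passes the checks.

*Probability of success.* Some real choice of coefficients produces the tower of proposition 5. For this choice, $N_{t,d}=R_d$ for all $d<r$, since shorter products can be padded with identities. For each $d$, fix $\dim R_d$ vectors $g_t\cdots g_1v$ of weight at most $d$ which are independent for this choice, and fix a nonzero maximal minor of their matrix. Regard these minors as polynomials in the coefficients.

The generators of $Z_e$ have degree at most $2^{e+1}-2$. Thus every generator has degree at most twice its weight, and each minor has degree at most $2r^2$. The product of the minors is a nonzero polynomial of degree at most $2r^3$. An attempt fails with probability at most $2r^3/K<1/2$, so the expected number of attempts is less than 2.

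*Cost.* There are $\gamma=n+1+qh=O(n+\log^3r)$ generators. Step 1 costs $O(qh(r^\omega+\gamma r^2))$. A round of step 2 consists of $\gamma$ matrix products, a distribution of at most $\gamma r$ vectors among $r$ weights, and one greedy selection. It costs $O(\gamma r^\omega)$. For step 3, extend the kept vectors to a basis of $\mathbb R^r$ and express all $\sigma_a$ in this basis, at cost $O(nr^\omega)$. Since $t=O(\log^3r)$, the stated bound follows.

*Sequences.* Let $E_d=R_d/R_{d-1}$ and $r_d=\dim E_d$. Each $\sigma_a$ induces a map $E_d\to E_{d+1}$, whose matrix is a block of the matrix computed in step 3. The images of these $n$ maps span $E_{d+1}$.

Start with the sequence $\varepsilon$ and the class of $v$ in $E_0$. Suppose that $r_d$ sequences of length $d$ are known, together with their classes, and that these classes form a basis of $E_d$. Apply the $n$ induced maps to them. This gives the classes of all extensions by one outcome, from which greedy selection picks a basis of $E_{d+1}$. The step costs $O(n(r_d+r_{d+1})^\omega)$.

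Since $\sum_dr_d\le r$, these costs sum to $O(nr^\omega)$. Writing out the sequences takes $O(r^2)$ steps. Representatives of bases of $E_0,\dots,E_d$ together form a basis of $R_d$, as required. $\square$
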